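# Dynamic Scaling in Saddle Point Computation: A Nearly Linear Lower Bound for Rowwise Relative Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The saddle point code of Kallio and Rosa rescales a problem during the iterations, using *reference quantities* that measure the size of the terms in each constraint. We ask how far any such procedure can make up for poor initial scaling. Consider a feasible system of linear inequalities in nonnegative variables, for which the reference quantities of a solution, truncated from below, are known within a factor $\Gamma$. Each constraint may be violated by a fixed fraction $\phi<1$ of its reference quantity. For every $\delta>0$ and large $\Gamma$, a method based on matrix-vector products needs more than $\Gamma^{1-\delta}$ products on some problems of size polynomial in $\Gamma$. This holds with exact arithmetic and randomization. The exponent is sharp, since $\Gamma$ products suffice up to logarithmic factors in the size. For sparse problems of size $N$, with one processor per row and column, we prove that $N^c$ parallel steps are insufficient at tolerance $c/\ln N$ when messages have at most $N^c$ bits. Here $c>0$ is a small absolute constant.

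**Key words:** Linear Programming, Saddle Points, Scaling, Lower Bounds, Parallel Computing.

## 1. Introduction

This article studies the cost of finding good units for the constraints of a linear program while solving it. Let $A=(a_{ij})\in R^{m\times n}$ and $b\in R^m$. Denote $|A|=(|a_{ij}|)$ and $N=m+n$. The problem is to find $x$ with

$$Ax\le b,\qquad x\ge 0. \tag{1.1}$$

Given a floor $\sigma>0$, define the *reference quantities*

$$\epsilon_i(x)=\max\Big(\sigma,\ \sum_j|a_{ij}|x_j+|b_i|\Big). \tag{1.2}$$

For $\phi\in(0,1)$, call $x\ge0$ a *$\phi$-solution* if

$$(Ax-b)_i\le\phi\,\epsilon_i(x)\qquad\forall\, i. \tag{1.3}$$

Apart from the floor, this is the componentwise backward error of Oettli and Prager [13], which does not depend on the units of rows or columns. A vector $\hat\epsilon$ of estimates is *$\Gamma$-accurate* if some solution $x^*$ of (1.1) satisfies

$$\epsilon_i(x^*)\le\hat\epsilon_i\le\Gamma\epsilon_i(x^*)\qquad\forall\, i. \tag{1.4}$$

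Kallio and Rosa [8], adapting a procedure of Kallio and Salo [9], compute such quantities (without the term $|b_i|$) at the iterates and use them to update diagonal scaling factors. They found scaling essential for efficiency, and it remains a standard part of first-order solvers [1]. One might hope that a good update rule removes an initial error $\Gamma$ in a number of iterations polynomial in $\ln\Gamma$ and $\ln N$.

There is some support for this hope. If no row has coefficients of both signs, fixed relative accuracy is attainable in polylogarithmic parallel time, whatever the magnitudes of the data; see Luby and Nisan [11] and Young [17]. Nearly tight matrix-vector bounds for packing and covering are given in [5]. For linear equations, small normwise backward error is attainable regardless of conditioning [4]. The lower bounds for bilinear problems in [10], [14] and [16] concern small absolute errors, whereas (1.3) tolerates large residuals in rows with large terms. Kalai, Raz and Regev [7] prove conditional hardness of approximating the objective value.

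We show that the hope fails for general signs. For any fixed $\phi<1$, the worst-case number of matrix-vector products has exponent one in $\Gamma$. The hard problems even have a solution that stays feasible when all data are changed by the fraction $\phi$. With the correct reference quantities, the same problems are solved in polylogarithmically many products. We are not aware of an earlier unconditional polynomial lower bound for (1.3) at fixed $\phi$.

Section 2 constructs the hard problems. Section 3 derives lower bounds for three models of computation, including sparse parallel computation. Section 4 gives a method with the matching exponent.

## 2. The construction

A long chain $1\le x_0\le x_1\le\cdots$ is the usual way to force many iterations. It does not work for (1.3), because a $\phi$-solution may decay geometrically and reach the floor after logarithmically many links. We shall instead encode a sequential computation of length $T$ so that relative errors compound over only $\log_BT+3$ levels, for a large constant $B$. The device is to compare fingerprints of intermediate states while subdividing time. This idea comes from the refereed games of Feige and Kilian [6].

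Fix a real $K\ge1$, integers $B\ge2$, $L\ge1$ and $d\ge\max(10,2B)$, and a prime $q$ such that

$$q>4dK^3(KB)^L. \tag{2.1}$$

Put $T=B^L$ and $M=q^d$, and note that $T,d\le q$. Let $\mathbb F$ be the field with $q$ elements, and let $S$ be the set of the $M$ polynomials over $\mathbb F$ of degree less than $d$. Distinct members of $S$ agree at no more than $d-1$ points.

A *pointer* is a pair $\pi=(u,w)\in S^2$. Its fingerprint at $a\in\mathbb F$ is $\pi(a)=(u(a),w(a))$. Write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$, both for constant pointers and for their fingerprints. The data are *tables*

$$F_1,\dots,F_{T-1}:S^2\to S^2,\qquad F_T:S^2\to\{\mathbf 0,\mathbf 1\}.$$

They determine pointers $\pi_t=(u_t,w_t)$ by $\pi_0=\mathbf 0$ and $\pi_t=F_t(\pi_{t-1})$.

For $0\le h\le L$, an *interval of height $h$* is an interval $[jB^h,(j+1)B^h]\subseteq[0,T]$ with $j$ an integer. We introduce nonnegative variables

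$$z_{st}(a,\alpha,\beta),\qquad p_t(u),\qquad r_t(a,u,\nu,\beta).$$

In the first family $[s,t]$ ranges over these intervals, and in the other two $1\le t\le T$. Throughout, $a,\nu\in\mathbb F$, $\alpha,\alpha_j,\beta\in\mathbb F^2$ and $u,u',w\in S$. The following constraints are imposed for all values of the free indices:

$$1\le\frac1q\sum_a z_{0T}(a,\mathbf 0,\mathbf 0), \tag{2.2}$$

$$z_{t_0t_B}(a,\alpha_0,\alpha_B)\le\sum_{j=1}^B z_{t_{j-1}t_j}(a,\alpha_{j-1},\alpha_j), \tag{2.3}$$

$$z_{t-1,t}\big(a,(u(a),\nu),\beta\big)\le r_t(a,u,\nu,\beta)+\sum_{u'\ne u,\ u'(a)=u(a)}p_t(u'), \tag{2.4}$$

$$\sum_u p_t(u)\le1, \tag{2.5}$$

$$\frac1q\sum_a\sum_u r_t\big(a,u,w(a),F_t(u,w)(a)\big)\le\frac dq. \tag{2.6}$$

In (2.3), the points $t_0<\dots<t_B$ divide an interval of positive height into $B$ equal parts.

The table $F_t$ enters only through the coefficient matrix $R_t$ of (2.6). The table has $M^2$ entries, but $R_t$ has only $M$ rows and $Mq^4$ columns, because $w$ indexes rows and $u$ indexes columns. Each of the eight families of variables and constraints has at most $Tq^{d+4}$ members. Hence $N\le q^{d+6}$.

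Write a generic constraint as $P(x)\le C(x)$, with sides as displayed. Call $x\ge0$ a *$K$-relaxed solution* if

$$P(x)\le K\big(C(x)+1/q\big)$$

for every constraint.

**Lemma 1.** *The system (2.2)-(2.6) has the following properties:*

1. *If $\pi_T=\mathbf 1$, there is a solution $x^*\in\{0,1\}^n$ with $P(x^*)+C(x^*)\le B+1$ in every row. It has slack at least $1/q$ in (2.6). For each $t$, fewer than $q^3$ of its components $r_t$ are nonzero.*
2. *If $\pi_T=\mathbf 0$, there is no $K$-relaxed solution.*

**Proof:** For Property 1, let brackets denote indicators and set

$$\begin{aligned}
z_{st}(a,\alpha,\beta)&=[\alpha=\pi_s(a),\ \beta\ne\pi_t(a)],\\
p_t(u)&=[u=u_{t-1}],\\
r_t(a,u,\nu,\beta)&=[u=u_{t-1},\ \nu=w_{t-1}(a),\ \beta\ne\pi_t(a)].
\end{aligned}$$

Then (2.2) and (2.5) hold with equality. If the left side of (2.3) is one, the first $j$ with $\alpha_j\ne\pi_{t_j}(a)$ gives a term equal to one on the right. If the left side of (2.4) is one, then either $u=u_{t-1}$ and the term $r_t$ is one, or the sum contains $p_t(u_{t-1})=1$.

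In (2.6), only $u=u_{t-1}$ can contribute. If $w=w_{t-1}$, then $F_t(u,w)=\pi_t$ and every term vanishes. Otherwise a nonzero term requires $w(a)=w_{t-1}(a)$, so the left side is at most $(d-1)/q$. The remaining assertions follow by inspection.

For Property 2, suppose that $x$ is a $K$-relaxed solution, and define

$$Z_{st}=\frac1q\sum_a z_{st}\big(a,\pi_s(a),\pi_t(a)\big).$$

Row (2.5), and row (2.6) with $w=w_{t-1}$, give

$$\sum_up_t(u)\le2K,\qquad \frac1q\sum_a r_t\big(a,u_{t-1},w_{t-1}(a),\pi_t(a)\big)\le\frac{K(d+1)}q.$$

Take (2.4) with $u=u_{t-1}$, $\nu=w_{t-1}(a)$ and $\beta=\pi_t(a)$, and average over $a$. Each $p_t(u')$ occurs for at most $d-1$ values of $a$. Therefore

$$Z_{t-1,t}\le\frac Kq\big(K(d+1)+2K(d-1)+1\big)\le\frac{3dK^2}q.$$

Let $\zeta_h$ be the largest $Z_{st}$ among intervals of height $h$. Averaging (2.3) with $\alpha_j=\pi_{t_j}(a)$ gives $\zeta_h\le K(B\zeta_{h-1}+1/q)$. Since $K+1\le KB$, we obtain

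$$\zeta_h+1/q\le KB(\zeta_{h-1}+1/q).$$

As $\pi_0=\pi_T=\mathbf 0$, row (2.2) now yields

$$1\le K(\zeta_L+1/q)\le4dK^3(KB)^L/q,$$

which contradicts (2.1). □

## 3. Lower Bounds

We first bound the speed at which information about the tables can be used. We then apply this bound to each model of computation. All methods may be randomized, and all are given $\sigma,\phi,\Gamma$ and $\hat\epsilon$.

### Information Flow

Draw all table entries independently and uniformly from their ranges. Give $F_t$ to *holder* $t$. In each round of a *protocol*, holders $T,T-1,\dots,1$, in this order, announce $W=q^{2d-5}$ bits each. An announcement may depend on the holder's table, on earlier announcements and on shared randomness. The output depends only on the announcements and the shared randomness.

The first part of the next lemma is a version of the pointer chasing argument of Nisan and Wigderson [12].

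**Lemma 2.** *A protocol with at most $T-1$ rounds guesses $\pi_T$ with probability at most $1/2+1/q$. Conditional on $\pi_T=\mathbf 1$, a protocol with at most $T-2$ rounds outputs a $K$-relaxed solution with probability at most $2/q$.*

**Proof:** For the first assertion, fix the shared randomness. List the announcements of round 1, then $\pi_1$, the announcements of round 2, then $\pi_2$, and so on. Each item is a function of earlier items and of one table. By induction, the tables are independent conditional on any initial segment of the list. Also, an item leaves the conditional laws of all other tables unchanged.

Let $H_k$ be the segment ending with $\pi_k$, with $H_0$ empty. Let $\Delta_k$ be the expected total variation distance between the law of $\pi_{k+1}$ given $H_k$ and the uniform law on its range. Then $\Delta_0=0$.

For $1\le k<T$, let $H'$ be the segment ending with the announcement of holder $k+1$ in round $k$. Let $D(\pi)\in[0,1]$ be the distance from uniform of the law of $F_{k+1}(\pi)$ given $H'$. The items of $H_k$ after $H'$ come from tables $1,\dots,k$, so $\Delta_k=\mathbb E D(\pi_k)$. The items of $H'$ after $H_{k-1}$ come from tables $k+1,\dots,T$, so $\pi_k$ has the same law given $H'$ as given $H_{k-1}$. Consequently,

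$$\Delta_k\le\Delta_{k-1}+M^{-2}\sum_\pi \mathbb E D(\pi). \tag{3.1}$$

The only items of $H'$ that come from $F_{k+1}$ are $k$ announcements. By the chain rule, the mutual information $I(F_{k+1};H')$ is at most $kW$ bits. Since the table entries are independent,

$$\sum_\pi I\big(F_{k+1}(\pi);H'\big)\le kW.$$

By the inequalities of Pinsker and Jensen, the last term of (3.1) is at most $\sqrt{kW/M^2}\le q^{-2}$. Thus $\Delta_{T-1}\le1/q$, which proves the first assertion.

For the second, let $s$ be the conditional probability of success. Add a round in which each holder announces whether the output satisfies its rows (2.6) in the relaxed sense. Guess $\mathbf 1$ exactly when the output is a $K$-relaxed solution. By Lemma 1, this guess is correct with probability $1/2+s/2$. Hence $s\le2/q$. □

### Products and Sweeps

A *product method* knows $b$ and the signs of the entries of $A$. At each call it chooses a real vector and receives its exact product with one of

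$$A,\qquad A^T,\qquad |A|,\qquad |A|^T.$$

Its memory and other computations are unrestricted.

On a linear program, an iteration of the code in [8] needs eight products. Four give the gradients, two give the reference quantities and values, and two give the harmonic means that define the scaling factors. The model also admits any other perturbation, step size or scaling rule computed from such products.

Some scaling rules use other statistics, such as row maxima. To cover them in finite precision, define a *sweep method* as one that repeatedly reads the data row by row, in the given order, with a limited number of bits of memory. Its output is determined by its final memory and its random bits.

A single exact product can encode an entire table. We prevent this by replacing $R_t$ with

$$\tilde R_t=R_t+\tfrac12q^{-4}J+q^{-5}G_t. \tag{3.2}$$

Here $J$ is the matrix of ones, and all entries of the matrices $G_t$ are independent standard Gaussian variables. The conditioning argument below is familiar from matrix-vector lower bounds; see e.g. [15].

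**Lemma 3.** *Fix $d$ and let $q$ be sufficiently large. Suppose a procedure accesses the tables through $k\le T$ calls, each returning one product with $\tilde R_t$ or $\tilde R_t^T$ for every $t$. Then some protocol with $k$ rounds reproduces its output law within total variation distance $q^{-6}$, for every choice of the tables.*

**Proof:** Fix $t$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors already multiplied by $\tilde R_t$ and $\tilde R_t^T$, respectively. Consider a new product $\tilde R_tv$; the transposed case is symmetric. By linearity, we may assume that $v$ is a unit vector orthogonal to $\mathcal V$. The component of the answer in $\mathcal U$ is already known.

Conditional on the tables and previous answers, the block of $G_t$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian, independently over $t$. This follows by induction, since each answer discloses one row or column of that block in orthonormal bases determined by the past. Thus the unknown component of the answer has the law of

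$$Q\big(R_tv+\tfrac12q^{-4}Jv+q^{-5}g\big), \tag{3.3}$$

where $Q$ projects onto $\mathcal U^\perp$ and $g$ is a fresh standard Gaussian vector.

In the protocol, holder $t$ announces $R_tv$ rounded to multiples of $q^{-2d}$. Everyone then evaluates (3.3) with the rounded vector, taking $g$ from the shared randomness.

In either orientation, the announced vector has at most $q^{d+4}$ components, each of absolute value at most $q^d$. For large $q$ it fits in $q^{d+5}\le W$ bits. The rounding error has norm at most $q^{(d+4)/2-2d}\le q^{-13}$. Since the noise has standard deviation $q^{-5}$, rounding changes the law of (3.3) by at most $q^{-8}$ in total variation. There are at most $T^2\le q^2$ such answers. □

**Theorem 1.** *Fix $\phi,\delta\in(0,1)$. For every sufficiently large $\Gamma$, there is a family of problems (1.1) with common dimensions, floor and $\Gamma$-accurate estimates, such that:*

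1. *$N\le\Gamma^{c_0}$, where $c_0$ depends only on $\phi$ and $\delta$.*
2. *Each problem has a solution that remains feasible under all relative changes of size at most $\phi$ in the entries of $A$ and $b$.*
3. *Every product method with at most $\Gamma^{1-\delta}$ products finds a $\phi$-solution with probability less than $1/2$ on some problem in the family.*
4. *The same holds for every sweep method with at most $\Gamma^{1-\delta}$ sweeps and $N^{2-\delta}$ bits of memory.*

**Proof:** Put $\kappa=(1+\phi)/(1-\phi)$ and $K=\kappa^2$. Fix integers $B\ge\max(2,K^{2/\delta})$ and $d\ge\max(2B,17/\delta)$. By Bertrand's postulate, choose a prime $q$ with

$$\Gamma/4\le\kappa(B+1)q\le\Gamma.$$

Let $L$ be maximal subject to (2.1). Since $KB\le B^{1+\delta/2}$, the number $T$ is at least a positive constant times $\Gamma^{1-\delta/2}$. Hence $T-2\ge\Gamma^{1-\delta}$ for large $\Gamma$.

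For tables with $\pi_T=\mathbf 1$, take the problem with rows $P(x)\le\kappa C(x)$. Set $\sigma=1/q$ and $\hat\epsilon_i=\kappa(B+1)$. By Lemma 1, these estimates are $\Gamma$-accurate. Assertion 1 follows from $N\le q^{d+6}$. Assertion 2 follows from

$$(1+\phi)P(x^*)\le(1-\phi)\kappa C(x^*).$$

A $\phi$-solution satisfies $P-\kappa C\le\phi(\sigma+P+\kappa C)$ in every row, and is therefore a $K$-relaxed solution.

For Assertion 4, put the blocks (2.6) last, in decreasing order of $t$. A sweep is simulated in one round: each holder continues the sweep through its block and announces the memory. This is permitted because

$$N^{2-\delta}\le q^{2d+12-\delta d}\le W.$$

By Lemma 2, the average probability of success is at most $2/q$.

For Assertion 3, call a draw in (3.2) *regular* if every entry of every $G_t$ has absolute value below $q/2$. The probability of an irregular draw is at most $2TM^2q^4e^{-q^2/8}$, which tends to zero.

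A regular draw increases each entry of $R_t$ by an amount in $(0,q^{-4})$. At $x^*$, the left side of (2.6) increases by less than the available slack $1/q$. Thus Assertions 1 and 2 and the accuracy of the estimates persist, and we add these perturbed problems to the family. They all have the same signs and the same $b$. Since the left sides have only increased, their $\phi$-solutions are still $K$-relaxed solutions of (2.2)-(2.6).

On these problems, each product with $A$, $|A|$ or a transpose is computed from one call of the kind in Lemma 3. Use the same formulas for irregular draws, extending the method arbitrarily where it is undefined. By Lemmas 2 and 3, conditional on $\pi_T=\mathbf 1$, the output is $K$-relaxed with probability at most $2/q+q^{-6}$. For large $q$, this remains below $1/2$ after conditioning on regularity. □

In particular, the code of [8] can need more than $\Gamma^{1-\delta}/8$ iterations to reach (1.3), whether or not its scaling is eventually frozen.

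### Growth Factors

The construction also applies to von Neumann's growth factor

$$\lambda=\max_{x\ge0,\ x\ne0}\ \min_i\frac{(\bar Cx)_i}{(\bar Px)_i},$$

where $\bar P$ and $\bar C$ are positive $m\times n$ matrices.

**Corollary 1.** *For each $\Lambda>1$ there is $c>0$ such that, for infinitely many sizes $N$, estimating $\lambda$ within a factor $\Lambda$ with probability $2/3$ requires more than $N^c$ products with $\bar P,\bar C$ and their transposes in the worst case. This holds with all entries in $[N^{-2},2]$.*

**Proof:** Take $K=\Lambda^2$, $B=2$, $d=10$, a large prime $q$, and maximal $L$. Use a regular draw of (3.2), and let $n_0$ be the number of variables. Multiply the constants in (2.2)-(2.6) by a new variable $x_0$, and add the rows $x_j\le x_0$. Form $\bar P$ and $\bar C$ by adding

$$\mu=\frac1{2K(n_0+1)q}$$

to every entry of the coefficient matrices of the two sides. The entries lie in the stated range.

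If $\pi_T=\mathbf 1$, the point $(1,x^*)$ shows that $\lambda\ge1$. Conversely, suppose that $\bar Px\le K\bar Cx$ for some nonzero $x\ge0$, and let $\Sigma$ be the sum of its components. The added rows give $\Sigma\le(n_0+1)K(x_0+\mu\Sigma)$, so $\Sigma\le2K(n_0+1)x_0$. Normalizing to $x_0=1$, we have $\mu\Sigma\le1/q$ and obtain a $K$-relaxed solution. Hence $\pi_T=\mathbf 0$ implies $\lambda<1/K$.

An estimate within a factor $\Lambda$ therefore determines $\pi_T$. By Lemmas 2 and 3, $T-1$ products give success probability at most $1/2+o(1)$. Finally, $T$ is at least a fixed positive power of $N$. □

### Sparse Problems

The problems above have dense blocks. Kallio and Rosa have sparse problems in mind, with a processor for each row and column. We now turn to that setting.

In a *network method*, each processor knows the data of its own row or column. In one step, processors that share a nonzero exchange messages of at most $\omega$ bits. Each processor then submits a word of $\omega$ bits. These words are combined by an associative and commutative operation, and the resulting $\omega$-bit word is sent to all. This provides the global sums needed for step sizes and stopping tests. Local computation is unrestricted, and column $j$ finally outputs $x_j$.

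We simulate the network across a small cut, as is customary in distributed lower bounds [3].

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For infinitely many $N$, there is a family of feasible problems of size $N$ with a common floor and common $N$-accurate estimates. They have at most three nonzeros per row and six per column. For $\phi=c/\ln N$, every network method with $\omega\le N^c$ and at most $N^c$ steps finds a $\phi$-solution with probability less than $1/2$ on some problem in the family.*

**Proof:** Take $K=B=2$, $d=12$, a large prime $q$, and maximal $L$. Then $T\ge\sqrt q/40$, and (2.2)-(2.6) has size at most $q^{18}$. Each side of each row is a constant, or a sum of distinct variables multiplied by $1$ or $1/q$. We make the system sparse in three stages.

1. Make each variable the root of a binary *copy tree*, with one leaf for each row in which it may occur. Require every child to equal its parent. For a variable $r_t$, one child of the root is the leaf for its row (2.4). The other heads a subtree with one leaf for each of the $M$ rows (2.6) with that $t$, whether or not the leaf is used.
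2. For each sum, build a binary *sum tree* on the appropriate leaf copies. Require each inner node to equal the sum of its two children. State the original row in terms of the roots of its sum trees.
3. Write each equation as two inequalities.

The trees can be chosen with depth at most $h=\lfloor19\log_2q\rfloor$. The sparsity bounds hold, and the dimensions do not depend on the tables. For large $q$, the new size satisfies $q^{28}\le N\le q^{37}$.

Set $\sigma=q^{-21}$ and $\hat\epsilon_i=2q$. If $\pi_T=\mathbf 1$, the point $x^*$ extends to a solution whose partial sums are at most $q$. The estimates are thus $2q^{22}$-accurate, and hence $N$-accurate.

Let $\kappa=(1+\phi)/(1-\phi)$. At a $\phi$-solution, every new inequality $P'\le C'$ holds in the form $P'\le\kappa(C'+\sigma)$. Let $\Sigma$ be a sum of $k\le q^{18}$ original variables, and let $\Sigma'$ be the root of its sum tree. They are connected through at most $2h$ levels, with at most $k$ equations on each level. Therefore

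$$\Sigma\le\kappa^{2h}(\Sigma'+2hk\sigma),\qquad \Sigma'\le\kappa^{2h}(\Sigma+2hk\sigma).$$

Every original row consequently satisfies

$$P\le\kappa^{4h+1}\big(C+(4hq^{18}+1)\sigma\big)\le2(C+1/q),$$

provided that $c$ is small enough and $q$ is large. The original variables thus form a $2$-relaxed solution.

Let holder $t$ run the processors of its rows (2.6), their sum trees, and the copy subtrees that feed them. Include the equations attaching these subtrees to the variables $r_t$. All remaining processors have data independent of the tables, and everyone simulates them.

Only $2Mq^4$ nonzeros connect a holder's processors to the rest. In each step, the holder announces the messages sent across these nonzeros and the combination of its own processors' words. If $\omega\le q$, this takes at most $(2Mq^4+1)q\le W$ bits. Thus one round simulates one step, and everyone knows the final values of the original variables.

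Choose $c\le1/80$ as well. For large $q$ we then have $N^c\le\min(q,T-2)$, and Lemma 2 completes the proof. □

## 4. A Matching Method

We now show that the exponent in Theorem 1 cannot be increased for product methods. The algorithm combines multiplicative weights for the dual variables [2] with a primal response in the manner of Young [17].

Discard zero columns and divide row $i$ by $\hat\epsilon_i$, keeping the notation $A,b$. Put $s_i(x)=(|A|x)_i+|b_i|$ and $\sigma_i=\sigma/\hat\epsilon_i$. By (1.4), some solution $x^*$ satisfies

$$s_i(x^*)\le1,\qquad \max(\sigma_i,s_i(x^*))\ge1/\Gamma. \tag{4.1}$$

Let $\rho=9+\ln m$. The following routine takes a vector $g$ with $g^Tx^*\ge1$.

**Response Mapping**

**Begin.** Set $x_j=1/(n\sum_i|a_{ij}|)$ if $g_j>0$, and $x_j=0$ otherwise.

**Test.** If $g^Tx\ge1$, return $x$.

**Increase.** Compute $v_i=\exp((|A|x)_i)$ and $\Phi=\sum_iv_i$. Multiply by $1+1/\rho$ every $x_j$ for which $(|A|^Tv)_j\le2\Phi g_j$. Go to Test. □

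**Lemma 4.** *The Response Mapping stops after $O(\ln^2N)$ products. Its output satisfies $x\ge0$, $g^Tx\ge1$ and $(|A|x)_i\le\rho$ for all $i$.*

**Proof:** Initially $(|A|x)_i\le1$, so $\Phi\le em$. Suppose that $(|A|x)_i\le\rho$ for all $i$ before an increase $\Delta$. Then $0\le(|A|\Delta)_i\le1$. Using $e^s\le1+2s$ on $[0,1]$, the new value of $\Phi$ is at most

$$\Phi+2v^T|A|\Delta\le\Phi(1+4g^T\Delta).$$

The quantity $g^Tx$ is nondecreasing and stays in $[0,2]$. By induction, $m\le\Phi\le e^9m$ and $(|A|x)_i\le\rho$ throughout.

Divide the increases into at most 13 phases according to the value of $\lfloor\log_2(\Phi/m)\rfloor$. At any increase, (4.1) gives

$$v^T|A|x^*\le\Phi\le\Phi g^Tx^*.$$

Hence some $j$ has $0<(|A|^Tv)_j\le\Phi g_j$. Earlier in the same phase, $v$ was no larger and $\Phi$ was at least half as large. This $x_j$ has therefore been multiplied at every increase of the phase so far.

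Since $x_j\sum_i|a_{ij}|\le m\rho$, it can grow by a factor of at most $mn\rho$. A phase thus contains $O(\rho\ln(mn\rho))$ increases, each costing two products. □

Let $\mathcal L$ be the list of the affine functions $(Ax-b)_i$ for all $i$, together with $1/\Gamma-s_i(x)$ for those $i$ with $\sigma_i<1/\Gamma$. By (4.1), all of them are nonpositive at $x^*$.

**Scaled Response Algorithm**

**Initialization.** Set $\theta=\phi/5$ and $\bar k=\lceil\Gamma(\rho+1)\ln(2m)/\theta^2\rceil$. Set $y_\ell=1$ for $\ell\in\mathcal L$. Carry out the next two steps for $k=1,\dots,\bar k$.

**Response.** Write $\sum_\ell y_\ell\ell(x)=g_0-g^Tx$. If $g_0\le0$, set $x^k=0$. Otherwise obtain $x^k$ from the Response Mapping with input $g/g_0$.

**Update.** Multiply each $y_\ell$ by $1+\theta\ell(x^k)/(\rho+1)$.

**Output.** Return the average $\bar x$ of the points $x^k$. □

**Theorem 3.** *Given $\Gamma$-accurate estimates and $\phi\in(0,1)$, the Scaled Response Algorithm finds a $\phi$-solution with $O(\Gamma\phi^{-2}\ln^4N)$ products.*

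**Proof:** While the weights are positive, $g_0-g^Tx^*\le0$, so Lemma 4 applies. It gives $|\ell(x^k)|\le\rho+1$, which keeps the weights positive. Moreover, $\sum_\ell y_\ell\ell(x^k)\le0$, so the total weight never exceeds $2m$.

Take the logarithm of a final weight, and use $\ln(1+s)\ge s-\theta|s|$ for $|s|\le\theta$. This gives

$$\ell(\bar x)\le\frac\theta{\bar k}\sum_k|\ell(x^k)|+\frac\theta\Gamma. \tag{4.2}$$

For the functions $(Ax-b)_i$, it follows that

$$(A\bar x-b)_i\le\theta\big(s_i(\bar x)+1/\Gamma\big).$$

If $\sigma_i<1/\Gamma$, then (4.2) also gives $1/\Gamma-s_i(\bar x)\le\theta(s_i(\bar x)+2/\Gamma)$. As $\theta\le1/5$, this implies $s_i(\bar x)\ge1/(2\Gamma)$. In every row we therefore have

$$(A\bar x-b)_i\le3\theta\max(\sigma_i,s_i(\bar x)),$$

which implies (1.3). The count of products follows from Lemma 4. □

Combining the two bounds gives a statement about the scaling procedure alone, with no reference to a stopping rule.

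**Corollary 2.** *Fix $\delta\in(0,1/2)$ and let $\Gamma$ be sufficiently large. Suppose a product method turns $\Gamma$-accurate estimates into $\Gamma^{1-2\delta}$-accurate ones with probability at least $1/2$ on every problem. Then it needs more than $\frac12\Gamma^{1-\delta}$ products in the worst case.*

**Proof:** Otherwise, apply it to the family of Theorem 1 with $\phi=1/2$. Continue with the Scaled Response Algorithm, stopping at the bound of Theorem 3. Since $\ln N=O(\ln\Gamma)$, the second stage uses $O(\Gamma^{1-2\delta}\ln^4\Gamma)$ products. The total is at most $\Gamma^{1-\delta}$, contradicting Theorem 1. □

## 5. Conclusions

For methods based on matrix-vector products, an error of a factor $\Gamma$ in the initial reference quantities costs nearly a factor $\Gamma$ in the worst case. This holds at every fixed rowwise relative tolerance below one, and a simple method attains the exponent. Dynamic rescaling therefore cannot extend to general linear programs the independence of magnitudes known for packing and covering. With short messages and tolerance of order $1/\ln N$, sparse problems can also require polynomial parallel time.

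These are worst-case results for the criterion (1.3). They do not contradict the measurements in [8], which concern particular stochastic programs and a different stopping test. We have not determined the best exponent in the problem size, or the best dependence on $\phi$.
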